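# Counting What Wasn't Seen:

Claude

*Autonomous unpublished manuscript*

## A Short Proof that Omitting Irrelevant Data Makes Trees and DNF Learnable

**Abstract**

Greiner, Grove and Kogan showed that decision trees and DNF formulae are PAC-learnable when each training example displays just the path or term responsible for its label. We derive both results, with their sample, size and mistake bounds, from one union bound over the subsets of the target's own leaves or terms. The proof needs no exchange argument, no enumeration of trees, no distinction between heavy and light terms, and no Chernoff bound. It shows that $(s\ln 2+\ln\frac1\delta)/\epsilon$ examples suffice for a target of size $s$, which is optimal up to a constant factor. We also correct one clause of the original tree theorem. Its size bound can fail if the algorithm splits on a variable that is constant on the current sample, and it holds when such splits are avoided, as they always can be.

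**Keywords:** blocked attributes, decision trees, DNF, PAC learning, Occam's razor, missing mass

# 1 Introduction

A mechanic follows a troubleshooting chart. For each car, she logs the checks she made, their outcomes and her verdict. An apprentice who reads the entry "battery good, starter silent: replace the starter" can now handle every car with a good battery and a silent starter, whatever else is true of it. He can go wrong only on a car whose route through the chart is absent from the log. If the chart has $s$ routes, there are only $2^s$ possibilities for the set of absent ones, and a long log is unlikely to omit a set of routes that cars often take.

This paper turns that observation into a proof of the main result of Greiner, Grove and Kogan [GGK97], which consists of their Theorem 1, on decision trees, and their Theorem 2, on DNF formulae. We analyze their algorithms at their sample sizes. We do not treat their extensions to theory revision and noise.

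Section 2 defines the model. Section 3 states the two theorems and explains the one correction that is needed. Section 4 notes two extensions, and the Appendix contains all proofs. We first compare the argument with earlier ones.

**Motivation and Related Work:** The model and the learnability of decision trees in it go back to Rao, Greiner and Hancock [RGH94]; DNF formulae are treated in [GGK96]. Our comparison is with the extended account [GGK97], which has the only full proofs of these theorems known to us.

That account uses two separate arguments. For trees, an induction that exchanges adjacent tests is used to bound the size of the output. The error bound then follows from this size bound and a count of all small trees, taken from [EH89]. For DNF, a lemma bounds the error when all "heavy" terms have been seen, and a Chernoff bound shows that they will be. The authors remark that the DNF argument can also be used for trees. That route calls for order $\frac{s}{\epsilon}\ln\frac{s}{\delta}$ examples, which can exceed what their tree algorithm draws, and it does not bound the size of the tree.

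Here one argument serves both classes. The error bound does not depend on the size bound, and the size bound is a one-line count.

Several ingredients are borrowed. The union bound is the usual proof of Occam's razor [BEHW87]; what we change is the family of sets it ranges over. From [GGK97] we take the analogy with table lookup, the use of the node where paths first diverge, and the count of mistakes. For trees, the quantity we bound is the *missing mass* of the distribution on leaves, for which much finer estimates exist [BK11, Mou25]. We use none of them, and claim no new probability inequality.

# 2 Framework

An instance is a point $x\in X_n=\{0,1\}^n$, and a target concept labels each instance $T$ or $F$. Training instances are drawn independently from an arbitrary distribution $P$.

**Model of Blocking:** In place of a training instance, the learner receives a *record*: the correct label, together with a copy of the instance in which some values are replaced by $*$ ("blocked"). An instance *matches* a record if it agrees with every unblocked value.

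- In the $B^{(DT)}$ model, the target is a decision tree $d$. The unblocked variables are exactly those that $d$ tests on the instance. Their order is not revealed. Records therefore correspond one-to-one to the reachable leaves of $d$, and an instance matches a record exactly when it reaches that leaf.
- In the $B^{(DNF)}$ model, the target is a formula $\varphi=t_1\vee\dots\vee t_k$. For a positive instance, the unblocked variables are exactly those of some term that it satisfies, so the record spells out that term. For a negative instance, the unblocked values contradict every term.

**Performance Criterion:** The *error* of a hypothesis is the $P$-probability of the complete instances that it mislabels. Given $\epsilon,\delta\in(0,1)$ and a bound $s\ge1$ on the target's size, a PAC learner [Val84] must achieve error below $\epsilon$ with probability at least $1-\delta$, in time polynomial in $n,s,1/\epsilon,1/\delta$.

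An *on-line* learner [Lit88] faces an arbitrary sequence of instances. It predicts each label using the hypothesis built from the earlier records, and then receives the new record. If it must predict from blocked values, it fills the blanks with 0. In both models the same record is legal for the filled-in instance, so we may assume that predictions are made on complete instances.

**Notation:** We write $|d|$ for the number of leaves of a tree and $|\varphi|$ for the number of terms of a formula. The classes $\mathcal{DT}_{n,s}$ and $\mathcal{DNF}_{n,s}$ consist of the trees and formulae of size at most $s$. Our sample size, and the two used in [GGK97], are the following, rounded up:

$$
m_0=\frac1\epsilon\ln\frac{2^s-1}{\delta},\qquad
m_{DT}=\frac1\epsilon\ln\frac{(8n)^s}{\delta},\qquad
m_{DNF}=\frac{4s}{\epsilon}\ln\frac{s}{\delta}.
$$

Since $2^s-1\le(8n)^s$ and $(2^s-1)/\delta\le(s/\delta)^{4s}$, both $m_{DT}$ and $m_{DNF}$ are at least $m_0$. We prove the theorems for every sample size $m\ge m_0$.

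# 3 Learning Decision Trees and DNFs

## 3.1 Learning Decision Trees

The algorithm LEARN-DT of [GGK97] draws $m_{DT}$ examples and applies the procedure in Figure 1 to the set $S$ of distinct records obtained.

```
Algorithm BUILD-DT(S)
  1. If S is empty, return a leaf labeled F.
     If all records in S have one label, return a leaf with that label.
  2. Choose a variable x_i that is unblocked in every record of S
       and was not chosen by an enclosing call.
     For b = 0, 1, let S^b be the records of S in which x_i = b.
     Return a test of x_i with subtrees BUILD-DT(S^0), BUILD-DT(S^1).
```

Figure 1: The tree-building procedure of [GGK97]

Call a choice in Step 2 *two-sided* if $S^0$ and $S^1$ are both nonempty, and *one-sided* otherwise.

The procedure works because it never asks a record for a blocked value. An instance that matches a training record therefore accompanies that record all the way down the new tree. If the choices are two-sided, every new leaf also receives a record of its own, which limits the number of leaves.

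**Theorem 1** *Let $d\in\mathcal{DT}_{n,s}$, let $P$ be any distribution, and let $\epsilon,\delta\in(0,1)$. Run* BUILD-DT *on the records of $m\ge m_0$ examples in the $B^{(DT)}$ model.*

1. *Whatever choices it makes, it returns a tree $d'$ in time $O(n^2m)$, and $d'$ has error below $\epsilon$ with probability at least $1-\delta$. Used on-line, it makes at most $s$ mistakes.*
2. *A two-sided choice is available whenever Step 2 is reached. If all choices are two-sided, then $|d'|\le|d|$, and so $d'\in\mathcal{DT}_{n,s}$.*
3. *For arbitrary choices, bypassing the one-sided tests of $d'$ gives a tree with at most $|d|$ leaves and the same error and mistake bounds.*

Taking $m=m_{DT}=O(\frac s\epsilon\ln\frac n\delta)$ gives all the guarantees of [GGK97, Theorem 1]. The one difference is that the original asserts $|d'|\le|d|$ for arbitrary choices, without bypassing, on the grounds that the choices do not affect the size. That assertion is false, so some qualification is necessary.

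**Proposition 2** *There are a five-leaf target and a distribution for which* LEARN-DT*, always choosing the eligible variable of least index, returns a six-leaf tree with probability above $0.95$.*

## 3.2 Learning DNF Formulae

The algorithm LEARN-DNF of [GGK97] draws $m_{DNF}$ examples and returns the disjunction of the distinct terms spelled out by the positive records. It errs only on positive instances that none of those terms covers.

**Theorem 3** *Let $\varphi\in\mathcal{DNF}_{n,s}$, let $P$ be any distribution, and let $\epsilon,\delta\in(0,1)$. Given $m\ge m_0$ examples in the $B^{(DNF)}$ model,* LEARN-DNF *uses only the positive ones and returns, in time polynomial in $n$ and $m$, a formula with at most $|\varphi|$ terms. Its error is below $\epsilon$ with probability at least $1-\delta$. Used on-line, the algorithm makes at most $s$ mistakes.*

Taking $m=m_{DNF}$ gives [GGK97, Theorem 2].

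# 4 Extensions: Adversarial Blockers, Optimality

**Adversarial Blockers:** When an instance satisfies several terms, [GGK97] lets the blocker choose among them by a stationary random rule. Our proof of Theorem 3 makes no assumption about this choice. The blocker may even inspect the whole sample before deciding which terms to report.

**Optimality:** The sample size $m_0\le(s\ln2+\ln\frac1\delta)/\epsilon$ has neither the factor $\ln n$ of $m_{DT}$ nor the factor $\ln s$ of $m_{DNF}$. Only its constant can be improved.

**Proposition 4** *For $2\le s\le2^n$ and all sufficiently small $\epsilon,\delta$, any PAC learner for $\mathcal{DT}_{n,s}$ under $B^{(DT)}$, or for $\mathcal{DNF}_{n,s}$ under $B^{(DNF)}$, needs $\Omega((s+\ln\frac1\delta)/\epsilon)$ examples in the worst case.*

# 5 Conclusion

Each useful record reveals one whole piece of the target, either a leaf or a term. Both algorithms can err only on pieces that have not been revealed. The mistake bound follows by counting the pieces, the sample bound by counting their subsets, and the size bound by charging each leaf or term of the output to a different revealed piece.

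# A Proofs

All the probability in Theorems 1 and 3 is in the following lemma.

**Lemma.** *Fix sets $C_1,\dots,C_k\subseteq X_n$, where $k\le s$, and let $C$ be their union. For $I\subseteq\{1,\dots,k\}$, put*

$$U_I=C\setminus\bigcup_{j\in I}C_j .$$

*Suppose that each training instance in $C$ reveals the index of some set $C_j$ containing it, and that the learner's hypothesis is always correct outside $U_J$, where $J$ is the set of indices revealed so far. Then, after $m\ge m_0$ examples, the error is below $\epsilon$ with probability at least $1-\delta$. On-line, the learner makes at most $k$ mistakes.*

**Proof:** No training instance lies in $U_J$. So if the error is at least $\epsilon$, the sample has missed one of the sets $U_I$ with $P(U_I)\ge\epsilon$. These sets do not depend on the sample, and there are at most $2^k-1$ of them because $U_{\{1,\dots,k\}}$ is empty. The probability of missing one of them is at most

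$$(2^k-1)(1-\epsilon)^m\;\le\;(2^s-1)e^{-\epsilon m}\;\le\;\delta .$$

On-line, an instance that causes a mistake lies in $U_J$, so it reveals a new index. This happens at most $k$ times. ∎

**Proof of Theorem 1:** Identify each record with its leaf of $d$.

*A two-sided choice exists.* In Step 2, the current set contains at least two leaves. The variable tested at their deepest common ancestor in $d$ is unblocked in all of them and takes both values among them. It was not chosen by an enclosing call, since such variables are constant on the current set. Hence the procedure is never stuck. It has at most $n$ levels of tests, each costing $O(nm)$.

*Error and mistakes.* Let $x$ match a training record $r$. Every call that receives $r$ and reaches Step 2 tests a variable unblocked in $r$, so $x$ and $r$ take the same branch. Thus $x$ arrives at the leaf of $d'$ that received $r$. That leaf bears the label of $r$, which is $d(x)$. The Lemma therefore applies, with $C_j$ the set of instances reaching the $j$th leaf of $d$ and $C=X_n$.

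*Size.* Each record of the initial set $S$ goes to exactly one leaf of $d'$. If all choices are two-sided, every leaf receives a record, so $|d'|\le|S|\le|d|$.

For part 3, replace each one-sided test by the subtree that received its records. Every remaining leaf has received a record, and an instance matching a record ends at the same leaf as before. The last two paragraphs then apply unchanged. ∎

**Proof of Proposition 2:** Let $n=3$. The target first tests $x_2$, and answers $F$ if $x_2=0$. Otherwise it tests $x_1$ and then $x_3$, and answers $T$ exactly when they differ. It has five leaves. Let $P$ be uniform on the four instances with $x_2=1$; on these, nothing is blocked.

Since $m_{DT}\ge5\ln24>15$, all four instances appear with probability at least $1-4(3/4)^{16}>0.95$. In that event BUILD-DT first chooses $x_1$, leaving two records with different labels on each side. On each side it then chooses $x_2$, which creates one empty leaf, and $x_3$, which creates two more leaves. The total is six. (Choosing $x_1$ and then $x_3$ would give four, so the size does depend on the choices.) ∎

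**Proof of Theorem 3:** Let $C_j$ be the set of instances satisfying $t_j$. Each positive instance reveals a term that it satisfies, and the output $\bigvee_{j\in J}t_j$ is simply the list of revealed terms. It has at most $|\varphi|$ terms and differs from $\varphi$ exactly on $U_J$. Apply the Lemma. ∎

**Proof of Proposition 4:** We use the lower bound of [EHKV89]: for $\epsilon$ and $\delta$ below absolute constants, distribution-free PAC learning of a class of VC dimension $v\ge2$ from ordinary labeled examples requires $\Omega((v+\ln\frac1\delta)/\epsilon)$ examples.

For trees, fix a tree shape with $s$ leaves, all reachable, and take all $2^s$ labelings. The blocked positions do not depend on the labeling. For DNF, fix $s$ distinct terms that each specify all $n$ variables, and take the disjunctions of all their subsets. Here it is legal to block nothing. Each subclass has VC dimension $s$, and in each case records can be computed from ordinary labeled examples without knowing the target. A learner from records therefore yields an ordinary learner with the same sample size. ∎

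# References

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[BK11] D. Berend and A. Kontorovich. The missing mass problem. arXiv:1111.2328, 2011.

[EH89] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82:231–246, 1989.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[GGK96] R. Greiner, A. J. Grove, and A. Kogan. Exploiting the omission of irrelevant data. In *Proceedings of the Thirteenth International Conference on Machine Learning*, 1996.

[GGK97] R. Greiner, A. J. Grove, and A. Kogan. Knowing what doesn't matter: Exploiting the omission of irrelevant data. *Artificial Intelligence*, 1997. Statements and numbering here refer to the authors' preprint.

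[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[Mou25] J. Mourtada. Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787, 2025.

[RGH94] R. B. Rao, R. Greiner, and T. Hancock. Exploiting the absence of irrelevant information: What you don't know can help you. In *AAAI Fall Symposium on Relevance*, Technical Report FS-94-02, 1994.

[Val84] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
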